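# Treewidth and the complexity of two-stage stochastic programming problems with normal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage stochastic linear programming is ♯P-hard, but the proofs of this fact use specially designed instances. We ask for which structures of the recourse matrix the hardness is present. The problems considered have independent normal costs and right-hand sides, bounded recourse variables, linear penalties and polynomially scaled data. The task is to evaluate the objective to a given number of binary digits. We show that *every* sparsity pattern, and *every* network, of treewidth $w$ can express a ♯P-complete problem of size $w^{\Omega(1)}$. The hardness is also present near *every* instance with that structure: it persists for algorithms that answer on only an inverse-polynomial fraction of its random perturbations of inverse-polynomial size. This gives a dichotomy. If the $k\times k$ permanent needs circuits of size $2^{k^{\Omega(1)}}$, then a class of structures admits evaluation in quasi-polynomial time, on all instances or on such a fraction, if and only if its treewidth is polylogarithmic. The lower bound extends to optimization over one first-stage variable, for algorithms that never give a wrong answer.

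## 1 Introduction

In a two-stage stochastic programming problem a decision is taken before some of the data are known, and is corrected afterwards by a recourse action. Dyer and Stougie [8] showed that such problems are ♯P-hard when the random parameters are independent. A modeller, however, does not face an arbitrary problem. The application fixes the structure of the recourse matrix, and the numbers in it are estimates. Worst-case hardness does not tell the modeller whether problems with that structure, and numbers like those, are difficult. In this paper we answer that question, for high accuracy and for the model

$$\max\{c^Tx+Q(x)\mid x\in X\},\tag{1}$$

with

$$Q(x)=E\big[\max\{\mathbf q^Ty-p^Ty'\mid Wy-y'\le \mathbf h-Tx,\ 0\le y\le u,\ y'\ge0\}\big].$$

Here $X$ is a polytope, and the matrices $W$ and $T$ are deterministic. The components of $\mathbf q$ and $\mathbf h$ are independent normal variables with positive variances. The bounds $u>0$ and penalties $p>0$ keep $Q$ finite. By rescaling rows and columns we make all variances equal to 1. We call an instance *well scaled* if its second-stage data, and the reciprocals of its bounds and penalties, are then polynomially bounded in the dimension.

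For well scaled instances, sampling gives $Q(x)$ within $\epsilon$ in time polynomial in $1/\epsilon$; see [20] and [21] for the corresponding optimization methods. The ♯P-hardness results concern the task of obtaining $b$ binary digits in time polynomial in $b$, and so do ours.

Hanasusanto, Kuhn and Wiesemann [13] corrected the proof in [8] for continuous distributions. Buchheim [4] has recently proved hardness in the strong sense, and also hardness with a single random variable. Tractable cases in which certain dimensions are fixed are given in [4] and [10]. These hardness proofs choose both the structure and the numbers of their instances. Here we are allowed to choose neither.

A structure will be either a sparsity pattern for $W$ or a network on which the second stage is a flow problem. Its treewidth $w$ is that of the bipartite graph joining rows to columns. Our main result is that an arbitrary structure expresses a ♯P-complete problem of size $w^{\Omega(1)}$ (Theorem 4.1), and that it does so through typical small perturbations of an arbitrary well scaled instance (Theorem 5.2). For deterministic linear programs, random perturbation removes the bad behaviour of the simplex method [22]. For (1) with large treewidth, it makes even a trivial instance hard.

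In Section 2 we show that the expected value is an entire function of all the data, including the recourse matrix. Section 3 derives an algorithm for small treewidth, which shows that treewidth is the right parameter. The lower bound for every structure is proved in Section 4. In Section 5 we transfer it to typical instances and to optimization with one first-stage variable, and we state the dichotomy. Related work on the methods is discussed in Section 6.

## 2 The expected value function

Let $W$ be $m\times n$ and put $N=m+n$. Throughout, $u$ and $p$ are rational, and $L\ge2$ is an integer with $1/L\le u_j,p_i\le L$. All running times include a polynomial factor in the length of the rational input. We write $\varphi$ for the standard normal density and $\kappa=\varphi(0)$.

**Definition 2.1** *A* structure *is a linear space of $m\times n$ matrices of one of two kinds. A* pattern *consists of all matrices that vanish outside a given set of positions. A* network *consists of all matrices $A\,\mathrm{diag}(d)$, $d\in\mathbb R^n$, where $A$ is the node-arc incidence matrix of a given loopless digraph. The graph $G$ of a structure has the $N$ rows and columns as vertices, and has an edge wherever the matrix entry may be nonzero. The treewidth of the structure is that of $G$.*

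For a network, the variables $d_ey_e$ are ordinary flows. Thus $d_e$ only sets the direction and capacity of arc $e$ and the scale of its cost.

Let $\theta\in\mathbb R^K$, $K\le N^2$, list the free entries of $W$ (or the vector $d$) and the means $\bar q$ and $\bar h$. Define

$$\Phi(\theta)=E\Big[\max_{0\le y\le u}\ \min_{0\le\pi\le p}\ \mathbf q^Ty+\pi^T(\mathbf h-Wy)\Big].$$

Then $Q(x)=\Phi(W,\bar q,\bar h-Tx)$. By the minimax theorem, rows and columns play symmetric roles:

$$\Phi_{u,p}(W,\bar q,\bar h)=-\Phi_{p,u}(-W^T,-\bar h,-\bar q).\tag{2}$$

The value of a linear program is only piecewise rational in its matrix. The next lemma shows that the pieces disappear when both costs and right-hand sides are normal.

**Lemma 2.1** *$\Phi$ extends to an entire function on $\mathbb C^K$. There is an absolute constant $C_0$ such that $|\Phi(\theta)|\le\exp(C_0N^3L^2R^2)$ whenever $R\ge1$ and $\|\theta\|_\infty\le R$.*

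PROOF. Put $z=(y,\pi)$, $a=(u,p)$, $r=(q,-h)$, $\bar r=(\bar q,-\bar h)$, and

$$M=\begin{pmatrix}0&-W^T\\ W&0\end{pmatrix}.$$

A point $z\in[0,a]$ is a saddle point exactly when $\nu=r+Mz$ satisfies the following conditions: $\nu_i\le0$ if $z_i=0$, $\nu_i\ge0$ if $z_i=a_i$, and $\nu_i=0$ otherwise. Writing $\nu=(\nu_y,\nu_\pi)$, the saddle value is

$$g=\nu_y^Ty-\nu_\pi^T\pi+\pi^TWy.$$

The pairs $(z,\nu)$ obeying these conditions are parametrized by $\zeta=z+\nu\in\mathbb R^N$, where $z$ is the projection of $\zeta$ on $[0,a]$. Consider the map $\zeta\mapsto r=\nu-Mz$, a normal map in the sense of Robinson [18]. It is continuous, and affine on each of $3^N$ closed cells.

The preimages of $r$ correspond to its saddle points, which form a nonempty convex set. If there is more than one preimage, there are infinitely many, and two lie in the same cell. The map is then singular on that cell, whose image has measure zero. Hence almost every $r$ has exactly one preimage.

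Let $S=S(\zeta)=\{i\mid 0<\zeta_i<a_i\}$. The Jacobian determinant is the principal minor $\det(-M_S)=\det M_S$, with the empty minor equal to 1. It is nonnegative because $M_S$ is real and skew-symmetric. So no absolute value is needed in the change of variables, and with $\mu=Mz+\bar r$ we obtain

$$\Phi(\theta)=\int_{\mathbb R^N} g\,\det M_{S}\,\prod_{i=1}^N\varphi(\nu_i-\mu_i)\,d\zeta.\tag{3}$$

For fixed $\zeta$ the integrand is entire in $\theta$. If $\|\theta\|_\infty\le R$, then $|\mu_i|\le NLR$, $|\det M_S|\le(NR)^N$ and $|g|\le L\|\nu\|_1+N^2L^2R$. For complex $\mu_i$ we also have

$$|\varphi(\nu_i-\mu_i)|\le\exp(-\nu_i^2/4+|\mu_i|^2/2).$$

Since $\int e^{-\nu_i^2/4}d\zeta_i\le L+4$, these estimates give an integrable majorant, and both assertions follow. □

We will use this together with two standard estimates.

**Lemma 2.2** *(a) Let $f$ be entire, with $|f(t)|\le e^{BR^2}$ for all $R\ge1$ and $|t|\le R$. For every $R\ge2$, its Taylor polynomial of degree $d$ at 0 differs from it on $[0,1]$ by at most $e^{BR^2}R^{-d}$.*

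*(b) Let $t_0<\dots<t_d$ lie in $[0,1]$, with gaps at least $\varkappa/d$. Every polynomial $P$ of degree at most $d$ satisfies $|P(t)|\le(6/\varkappa)^d\max_i|P(t_i)|$ on $[0,1]$.*

PROOF. Part (a) follows from Cauchy's estimates. In (b), the $i$th Lagrange polynomial is bounded by $(d/\varkappa)^d/(i!\,(d-i)!)$. These bounds sum to $(2d/\varkappa)^d/d!\le(6/\varkappa)^d$. □

## 3 Complexity of problems with small treewidth

**Theorem 3.1** *For a structure of treewidth $w$ and rational $\theta$ with $\|\theta\|_\infty\le L$, the value $\Phi(\theta)$ can be computed within $2^{-b}$ in deterministic time $(NLb)^{O(w+1)}$. If also $X$ is a rational polytope on which $\|\bar h-Tx\|_\infty\le L$, then problem (1) can be solved within $2^{-b}$ in time $(NLb\,\ell)^{O(w+1)}$, where $\ell$ is the input length.*

PROOF. By Lemmas 2.1 and 2.2(a), it suffices to compute the Taylor polynomial of $t\mapsto\Phi(t\theta)$ of degree $d=b+O(N^3L^4)$. We may expand (3) under the integral sign.

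For each vertex $i$ of $G$, regard $z_i$ and $\nu_i$ as indeterminates. Introduce one more indeterminate $\lambda_i$, and two anticommuting ones $\bar\psi_i,\psi_i$. Define a linear operator $I_i$ which removes the variables of vertex $i$ from a monomial as follows.

- If neither $\bar\psi_i$ nor $\psi_i$ occurs, replace $z_i^j\nu_i^l\lambda_i^k$ by the integral of $z_i^j\nu_i^l\varphi^{(k)}(\nu_i)$ over $\zeta_i\notin(0,a_i)$.
- Replace $z_i^j\nu_i^l\lambda_i^k\,\bar\psi_i\psi_i$ by the integral of the same function over $\zeta_i\in(0,a_i)$.
- If exactly one of $\bar\psi_i,\psi_i$ occurs, the result is 0.

Only $l\le1$ will be needed. Integration by parts gives all these integrals explicitly, as elements of $\mathbb Q+\mathbb Q\kappa$. We claim that, as power series in $t$,

$$\Phi(t\theta)=I_1\cdots I_N\Big[g_t\prod_ie^{-t\lambda_i\bar r_i}\prod_{(i,j)}e^{-tM_{ij}\lambda_iz_j}\,(1+tM_{ij}\bar\psi_i\psi_j)\Big].\tag{4}$$

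Here $(i,j)$ runs over ordered pairs of adjacent vertices, and $g_t$ is $g$ with $tW$ in place of $W$. Indeed, the exponentials multiply to $\prod_ie^{-t\lambda_i\mu_i}$. Replacing $\lambda_i^k$ by $\varphi^{(k)}(\nu_i)$ turns this into $\prod_i\varphi(\nu_i-t\mu_i)$. In the product of the remaining edge factors, the coefficient of $\prod_{i\in S}\bar\psi_i\psi_i$ is $\det(tM_S)$, by the permutation expansion of the determinant. This proves (4).

Treat the $O(N^2)$ monomials of $g_t$ separately. Each factor in (4) then involves one vertex or one edge. The factors commute, since they are even in the anticommuting variables. Find an elimination ordering of width at most $2w+1$ by [14]. For each vertex $i$ in turn, multiply the factors that involve $i$, discard powers of $t$ above $d$, and apply $I_i$.

Each new factor is even and involves $O(w+1)$ vertices. Keeping $\kappa$ as a symbol, it has $(d+N)^{O(w+1)}$ monomials, with rational coefficients of polynomial length. At the end we substitute $t=1$ and a sufficiently accurate value of $\kappa$.

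Finally, $Q$ is concave, and its values on $X$ give a weak membership oracle for the hypograph of the objective. The ellipsoid method [12, Section 4.3], applied in the affine hull of $X$, solves (1) with polynomially many evaluations to polynomially many digits. □

## 4 Complexity of problems with large treewidth

Our reduction is from the following problem, which Dittmer and Pak [7] proved to be ♯P-complete.

**Definition 4.1** TWO-DIMENSIONAL LINEAR EXTENSIONS. *Given a permutation $\rho$ of $\{1,\dots,k\}$, let $i\prec j$ when $i<j$ and $\rho(i)<\rho(j)$. Compute the number $e(\rho)$ of linear extensions of this partial order.*

**Theorem 4.1** *There are a constant $\delta>0$ and a randomized algorithm with the following property. It is given any structure of treewidth $w$, the vectors $u$ and $p$, and a permutation $\rho$ of $k\le\delta w^\delta$ elements. With probability at least $9/10$ it computes $e(\rho)$ from values of $\Phi$, accurate to $2^{-b}$, at rational points $\theta$ of that structure. Its running time, $b$ and $\|\theta\|_\infty$ are polynomial in $N$ and $L$.*

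The proof occupies this section. There are two obstacles. Large treewidth guarantees only planar minors, and we cannot choose which of their vertices are rows. Also, every row and column that we use brings its own noise, and polynomial scaling cannot make that noise exponentially small. We will cancel it by taking finite differences. We may assume that $N$ exceeds any given constant, since otherwise $k$ is bounded.

### 4.1 Finding a network

Chekuri and Chuzhoy [6] proved that a graph of treewidth $w$ has a square grid minor of side $\Omega(w^{\delta_0})$, for an absolute constant $\delta_0>0$, and that it can be found in randomized polynomial time. A cubic planar graph on $l$ vertices can be drawn, in polynomial time, in a grid of side $O(l)$ [24]. A cubic minor yields a subdivision. Hence we can find in $G$ a subdivision of any cubic planar graph whose size is at most a suitable power of $w$.

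A subgraph of $G$ in which every column has degree 2 can be viewed as a graph whose vertices are rows and whose edges are columns. We call it a *row graph*. A *column graph* is defined symmetrically.

**Lemma 4.1** *There is a constant $\delta_1>0$ with the following property. For every simple planar graph $D$ with at most $\delta_1w^{\delta_1}$ vertices, we can find, in randomized polynomial time, a row graph or a column graph in $G$ together with a model of $D$ as its minor. If the structure is a network, we find a row graph.*

PROOF. We may assume that $D$ has at least three vertices. Add a new vertex, triangulate, and replace every vertex by a cycle, as in the truncation of a polyhedron. The result $B$ is cubic, planar and 3-connected. If $v_*$ lies on the cycle of the new vertex, then $D$ is a minor of $B-v_*$.

Replace each vertex of $B$ by a copy of $B-v_*$, attaching its three edges to the three former neighbours of $v_*$. This gives a cubic planar graph of size $O(|D|^2)$. Find a subdivision of it in $G$.

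Suppose first that each copy has a vertex whose image is a row. In $B$ there are three internally disjoint paths from that vertex to $v_*$. In the copy they lead to the three edges that leave it. Keeping only these paths and the edges between copies, we obtain a subdivision of $B$ whose branch vertices are all rows. This is the required row graph. For a network this case always occurs, because its columns have degree 2.

Otherwise, all vertices of some copy are mapped to columns. The subdivision of that copy is the required column graph. □

By (2) we may assume that we have a row graph. We apply the lemma to the underlying graph of the following digraph $D$.

Start with the $k\times k$ grid, with arcs directed towards increasing coordinates. Add a source with an arc to $(1,1)$, a sink with an arc from $(k,k)$, and an arc from source to sink, called the *bypass*. Replace each point $(i,\rho(i))$ by four vertices $i^-,i',i'',i^+$. Its incoming arcs now enter $i^-$, and its outgoing arcs leave $i^+$. Add the paths $i^-\to i'\to i^+$ and $i^-\to i''\to i^+$, and an arc $(i',i'')$, called the $i$th *bridge*. This graph is planar and has $O(k^2)$ vertices.

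After deleting unused rows and columns, we have a row graph $D'$ with a forest whose contraction gives $D$. Orient the forest edges arbitrarily, and the other edges as in $D$. Let $s$ and $s'$ be the tail and head of the bypass in $D'$.

Call the bridges and forest edges *two-way*, and all other edges *one-way*. A path may traverse a two-way edge backwards, in which case the length of that edge is negated. The two-way edges form a forest, and contracting them leaves an acyclic digraph. Therefore no cycle of $D'$ respects the one-way edges.

### 4.2 Longest paths and linear extensions

Give bridge $i$ length $\chi\xi_i$, the bypass length $\tau+\eta_0$, and every other edge $e$ length $\eta_e$. All $\xi_i$ and all components of $\eta$, including $\eta_0$, are independent standard normal variables. Let $Z(\chi,\tau)$ be the expected length of a longest path from $s$ to $s'$.

**Lemma 4.2** *The number $e(\rho)$ can be computed in polynomial time from approximations within $2^{-N^2}$ to $Z(\chi,\tau)$, at rational points with $1\le\chi\le N^7$ and $0\le\tau\le N^4$.*

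PROOF. Fix $\eta$. Let $K_\eta(\tau)$ be the set of vectors $x\in\mathbb R^k$ of bridge lengths for which every path from $s$ to $s'$ avoiding the bypass has length at most $\tau$.

A path may cross each bridge that it meets in either direction, or avoid it. Hence $|x_i|\le\tau+\|\eta\|_1$ on $K_\eta(\tau)$, and

$$K_0(1)=\Big\{x\ \Big|\ \sum_{i\in J}|x_i|\le1\text{ for every chain }J\text{ of }\prec\Big\}.$$

The nonnegative part of this set is the chain polytope, whose volume is $e(\rho)/k!$ by Stanley's theorem [23]. Thus $\mathrm{Vol}(K_0(1))=2^ke(\rho)/k!$.

We claim that, for $\tau\ge\tau_0=\|\eta\|_1$,

$$K_\eta(\tau)=K_\eta(\tau_0)+(\tau-\tau_0)K_0(1).\tag{5}$$

Let $P_\eta$ be the polyhedron of vertex potentials $v$ satisfying

- $v_s=0$;
- $v_j-v_i=\eta_e$ for each forest edge $e=(i,j)$;
- $v_j-v_i\ge\eta_e$ for each one-way edge $e=(i,j)$ other than the bypass.

Let $P_\eta(\tau)$ be its section $v_{s'}=\tau$. Then $K_\eta(\tau)$ is the image of $P_\eta(\tau)$ under the linear map $x_i=v_{i''}-v_{i'}$. Indeed, such potentials bound all path lengths. Conversely, given $x\in K_\eta(\tau)$, take the longest-path distances from $s$ without the bypass, and raise them equally on the tree containing $s'$ until $v_{s'}=\tau$.

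The edges that define $P_\eta$ form a connected spanning graph, so $P_\eta$ is pointed. Each of its vertices is determined by a spanning tree of tight constraints, and therefore has $v_{s'}\le\tau_0$. Its recession cone is $P_0$. For $\tau>\tau_0$, write $v\in P_\eta(\tau)$ as a convex combination of vertices plus some $r\in P_0$. Then $r_{s'}\ge\tau-\tau_0$, so

$$v-(\tau-\tau_0)\,r/r_{s'}\in P_\eta(\tau_0).$$

Thus $P_\eta(\tau)\subseteq P_\eta(\tau_0)+(\tau-\tau_0)P_0(1)$. The reverse inclusion is immediate, and (5) follows. The argument also shows that $K_\eta(\tau_0)$ is nonempty.

By (5) and Minkowski's theorem on mixed volumes [19], $\mathrm{Vol}(K_\eta(\tau))$ is a polynomial of degree $k$ in $\tau\ge\tau_0$, with leading coefficient $\mathrm{Vol}(K_0(1))$. Its $k$th difference therefore does not depend on the noise:

$$\sum_{j=0}^k(-1)^{k-j}\binom kj\mathrm{Vol}(K_\eta(\tau+j))=2^ke(\rho)\qquad(\tau\ge\|\eta\|_1).\tag{6}$$

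For $\omega\ge0$ define

$$H(\omega)=E\int_0^1\sum_{j=0}^k(-1)^{k-j}\binom kj\int_{K_\eta(N^3+\eta_0+t+j)}e^{-\omega\|x\|_2^2/2}\,dx\,dt.$$

The difference $Z(\chi,\tau+1)-Z(\chi,\tau)$ equals $\int_0^1\Pr\{\chi\xi\in K_\eta(\tau+\eta_0+t)\}\,dt$. So, for $\omega>0$ and $\chi=\omega^{-1/2}$,

$$H(\omega)=(\chi/\kappa)^k\sum_{j=0}^{k+1}(-1)^{k+1-j}\binom{k+1}{j}Z(\chi,N^3+j).\tag{7}$$

All the sets in the definition of $H$ lie in $[-Y,Y]^k$, where $Y=N^3+k+1+2\|\eta\|_1$. We have $k\le N$, and $E[Y^j]\le N^{4j}$ for $j\le3N$. Identity (6) applies unless $\|\eta\|_1>N^3/2$, an event of probability at most $2Ne^{-N^4/8}$. The Cauchy–Schwarz inequality therefore gives $H(0)=2^ke(\rho)+o(1)$ as $N\to\infty$.

To reach $\omega=0$, put $\omega_0=N^{-14}$. Taking the $N$th difference in $\omega$ replaces the exponential by $(1-e^{-\omega_0\|x\|_2^2/2})^N$. Hence

$$\Big|\sum_{l=0}^N(-1)^l\binom NlH(l\omega_0)\Big|\le2^kE\big[(2Y)^k(\omega_0kY^2)^N\big]\le(4/N)^N.$$

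It follows that

$$2^ke(\rho)=\sum_{l=1}^N(-1)^{l-1}\binom NlH(l\omega_0)+o(1).$$

By (7), this sum is a linear combination of values of $Z$, with coefficients of total magnitude $2^{O(N\log N)}$. Since $Z$ is $k$-Lipschitz in $\chi$, we may replace each $(l\omega_0)^{-1/2}$ by a rational approximation within $2^{-N^2}$. The total error is $o(1)$, and rounding gives $e(\rho)$. □

### 4.3 Removing the noise in the right-hand sides

The following lemma completes the proof of Theorem 4.1.

**Lemma 4.3** *For rational $1\le\chi\le N^7$ and $0\le\tau\le N^4$, the value $Z(\chi,\tau)$ can be computed within $2^{-N^2}$ from two values of $\Phi$ in the given structure. The entries of the two points and the number of digits needed are polynomial in $N$ and $L$.*

PROOF. Let $A$ be the incidence matrix of $D'$, so that $Af$ is the net outflow of a flow $f$. Let $\beta$ be $1$ at $s$, $-1$ at $s'$ and $0$ elsewhere. Put $\chi_e=\chi$ on bridges and $\chi_e=1$ on other edges. Put $o_e=u_e/2$ on two-way edges and $o_e=0$ on one-way edges. Set

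$$\varepsilon=1/(4LN^7),\qquad C=N^2L,\qquad \Lambda_0=4NC.$$

For $\Lambda\in\{\Lambda_0,2\Lambda_0\}$, define the data on the rows and columns of $D'$ by

$$W_{ie}=\Lambda A_{ie}/(\varepsilon\chi_e),\qquad \bar h=\Lambda\beta+Wo+C\mathbf 1.$$

Let $\bar q$ equal $\tau$ on the bypass. Set all other data to zero. This point belongs to the given structure, whether that is a pattern or a network.

An unused column $j$ contributes $\kappa u_j$ to $\Phi$, and an unused row $i$ contributes $-\kappa p_i$. We subtract these terms. In the remaining problem substitute $y_e=o_e+\varepsilon\chi_ef_e$. Write $\ell_e=\chi_eq_e$ and $\gamma=h-\bar h+C\mathbf 1$. The objective becomes

$$q^To+\varepsilon\,\ell^Tf-\Lambda\sum_ip_i\,(Af-\beta-\gamma/\Lambda)_i^+.\tag{8}$$

Write its maximum as $q^To+\varepsilon U_\Lambda$. Since $E[\mathbf q^To]=0$, the value of $\Phi$ determines $E[U_\Lambda]$. We couple the two problems by giving them the same noise.

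For $t\ge0$ consider the linear program

$$V(t)=\max\{\ell^Tf\mid Af\le\beta+t\gamma,\ f_e\ge0\text{ on one-way edges}\}.$$

At $t=0$ the constraints $Af\le\beta$ are all tight, since both sides sum to zero. So $V(0)$ is the length of a longest path, and $E[V(0)]=Z(\chi,\tau)$.

Suppose that all the noise variables have absolute value at most $C$, and let $0\le t\le1/\Lambda_0$. Then $\gamma\ge0$, so the program is feasible. Also $t\|\gamma\|_1\le1/2$. A feasible flow has total supply at most $3/2$ and contains no cycle, so $|f_e|\le2$. The corresponding $y$ therefore lies in $[0,u]$.

Add slack variables, split each two-way edge into two opposite arcs, and take an optimal basis at $t=1/\Lambda_0$. By total unimodularity, each basic variable is an integer plus $t$ times a signed partial sum of $\gamma$. The second term has absolute value at most $1/2$, so the integer is nonnegative. The basis is thus feasible, and hence optimal, throughout $[0,1/\Lambda_0]$. In particular $V$ is affine on this interval.

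The dual solution $\pi$ of this basis satisfies $0\le\pi_i\le\|\ell\|_1\le2N^8C$. Hence $\varepsilon\pi_i\le\Lambda p_i$. Every $f$ that obeys the sign constraints satisfies

$$\ell^Tf\le\pi^TAf\le V(t)+\sum_i\pi_i\,(Af-\beta-t\gamma)_i^+.$$

So the penalty in (8) is exact, and $U_\Lambda=V(1/\Lambda)$. We conclude that $2U_{2\Lambda_0}-U_{\Lambda_0}=V(0)$.

The assumption on the noise fails with probability at most $2Ne^{-C^2/2}$. The three random variables in the last identity have second moments polynomial in $N$ and $L$. By Cauchy–Schwarz, $2E[U_{2\Lambda_0}]-E[U_{\Lambda_0}]$ is within $2^{-N^2-1}$ of $Z(\chi,\tau)$. □

## 5 Complexity of typical problems

Fix a structure, the vectors $u$ and $p$, and a rational *centre* $\theta_0$ with $\|\theta_0\|_\infty\le L$. A *perturbed instance* is obtained by adding independent normal variables, of mean 0 and standard deviation $\sigma\le1$, to the $K$ coordinates of $\theta_0$. The perturbed data are known to the algorithm. They are distinct from the randomness over which $\Phi$ averages.

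Algorithms read the binary digits of perturbed data on demand, and our reductions generate these digits lazily. The numbers concerned have densities bounded by $2/\sigma$. Polynomial working precision therefore suffices except with exponentially small probability, which we ignore.

### 5.1 Evaluation

**Definition 5.1** *An $\alpha$-evaluator at $\theta_0$ is a procedure, possibly randomized, that receives $\theta$ and $b$ and either returns a number or gives up. For every $b$, on a perturbed instance, it returns a number with probability at least $\alpha$. Conditionally on doing so, it is within $2^{-b}$ of $\Phi(\theta)$ with probability at least $19/20$.*

For example, a correct algorithm that meets a time bound with probability $\alpha$ becomes an $\alpha$-evaluator when it is stopped at that bound.

**Theorem 5.1** *Let $\theta^*$ be any rational point of the structure with $\|\theta^*\|_\infty\le L$. Given an $\alpha$-evaluator at $\theta_0$, we can compute $\Phi(\theta^*)$ within $2^{-b}$ with probability at least $2/3$. The time, the number of calls and the number of digits requested are polynomial in $N$, $L$, $b$, $1/\sigma$ and $1/\alpha$.*

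PROOF. For a perturbed instance $\theta$, put $\theta(t)=(1-t)\theta+t\theta^*$ and $f(t)=\Phi(\theta(t))$. The coordinates of $\theta(t)$ are independent and normal. For $0\le t\le1/2$, its law is within total variation distance $O(tKL/\sigma)$ of that of $\theta$. Choose $\Delta\le1/2$, with $1/\Delta$ polynomial, such that this distance is at most $\alpha/100$ on $[0,\Delta]$.

Except with probability $\alpha/100$, we have $\|\theta\|_\infty\le L+100K/\alpha$. In that case Lemma 2.1 shows that $f$ satisfies the hypothesis of Lemma 2.2(a) with a polynomial $B$. Define, in this order,

$$\varkappa=\alpha\Delta/201,\quad\Gamma=\lceil6/\varkappa\rceil,\quad R=2\Gamma^2,\quad d=\lceil2BR^2\rceil+b+3,$$

$$\epsilon=2^{-b-2}\Gamma^{-2d},\quad J=\lceil400d/\alpha\rceil.$$

The Taylor polynomial $P$ of $f$ of degree $d$ is then within $\epsilon/2$ of $f$ on $[0,1]$.

In one *round* we draw $\theta$ and call the evaluator, with accuracy $\epsilon/2$, at the points $\theta(j\Delta/J)$, $j=1,\dots,J$. Let $J'$ be the number of answers. We reject the round if $\theta$ exceeds the bound above or if $J'<4d$. Otherwise we accept it with probability $J'/J$.

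Let $\alpha'\ge\alpha$ be the probability of an answer on a perturbed instance. A round is accepted with probability at least $0.97\alpha'$. The expected number of wrong answers is at most $0.06\alpha'J$. So, conditionally on acceptance, the expected fraction of wrong answers among the $J'$ is at most $0.06/0.97<1/16$. Choose $4d$ of the answers uniformly at random, say $f_i$ at $t_i$. By Markov's inequality, with probability at least $3/4$ no more than $d$ of them are wrong. Assume that this holds.

By linear programming, find polynomials $F$ of degree at most $2d$ and $F_0$ of degree at most $d$ such that

$$F_0(1)=1,\qquad|F_0(t_i)|\le1,\qquad|F(t_i)-f_iF_0(t_i)|\le\epsilon\qquad(i=1,\dots,4d).$$

A solution exists: take for $F_0$ the product of $(t-t_i)/(1-t_i)$ over the wrong answers, and $F=PF_0$.

For any solution, $|F-PF_0|\le2\epsilon$ at the nodes with correct answers. There are at least $2d+1$ such nodes, with gaps at least $\varkappa/(2d)$. Lemma 2.2(b) gives $|F(1)-P(1)|\le2\epsilon\Gamma^{2d}$. Hence $F(1)$ is within $2^{-b}$ of $f(1)=\Phi(\theta^*)$.

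We use the first accepted round, and give up after $\lceil4/\alpha\rceil$ rounds. The probability of success exceeds $2/3$. □

Repetition and taking medians make the failure probability exponentially small. Enlarge $L$ polynomially, so that it bounds the points used in Theorem 4.1, and apply Theorem 5.1 to each of them. This proves our main result.

**Theorem 5.2** *Take any structure of treewidth $w$, any $u$ and $p$ with entries in $[1/L,L]$, and any centre with $\|\theta_0\|_\infty\le L$. Given an $\alpha$-evaluator at $\theta_0$,* TWO-DIMENSIONAL LINEAR EXTENSIONS *can be solved for all $k\le\delta w^\delta$ by a randomized algorithm in time polynomial in $N$, $L$, $1/\sigma$ and $1/\alpha$.*

In particular, suppose that structures of treewidth at least $w$, with well scaled centres, can be generated in time polynomial in $w$. Then a polynomial-time evaluator for them, with $1/\sigma$ and $1/\alpha$ polynomial, implies $\mathrm P^{\sharp\mathrm P}=\mathrm{BPP}$. Flow problems on square grids and on complete bipartite graphs are examples.

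### 5.2 Optimization

An optimization algorithm chooses for itself where to evaluate $Q$, so hardness of (1) needs a separate argument. Let $X=[0,1]$, and let $T$ be any rational vector with $\|T\|_\infty\le L$. Perturb $\theta_0$ as before, and perturb a rational first-stage coefficient $c_0$ in the same way.

An *$\alpha$-solver* either gives up or returns a point $x\in X$ and a number. That number must always be within $2^{-b}$ of both the optimal value and the objective value at $x$. For every $b$, the solver must answer on a perturbed instance with probability at least $\alpha$.

**Theorem 5.3** *For $X=[0,1]$, Theorem 5.2 holds with an $\alpha$-solver in place of the $\alpha$-evaluator.*

PROOF. We first construct a procedure that receives $\theta$ and either gives up or correctly returns one of $Q(0)$ and $Q(1)$, stating which. It gives up at once if $\|\theta\|_\infty>L+4K/\alpha$.

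Otherwise $Q$ satisfies the hypothesis of Lemma 2.2(a) with a polynomial $B$. It is concave on $\mathbb R$, and $|Q'|\le NL^2$. Differentiating the normal density gives $|Q''|\le\|T\|_2NL^2\le B'$, where $B'=N^2L^3$.

Let $d$ and $\epsilon$ be chosen below, and put $s=\alpha\sigma/(8(d+3))$. Call the solver with accuracy $\epsilon/2$ for $\lceil8(d+3)/\alpha\rceil$ independent perturbed values of $c$. Each answer gives an $\epsilon$-optimal point $x$, and the value $Q(x)$ within $\epsilon$. Greedily collect $d+3$ answered values of $c$ at mutual distances at least $s$, and give up if this fails.

With probability at least $\alpha/4$, the instance $\theta$ obeys the bound and the solver answers on it with probability at least $\alpha/2$ over $c$. For such $\theta$, each call enlarges an incomplete collection with probability at least $\alpha/4$. By Markov's inequality the collection is then completed with probability at least $1/2$.

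Let $I=[-Q'(0),-Q'(1)]$. Suppose that three of the collected values lie outside $I$. Then one of them has distance at least $s$ from $I$. Its point $x$ is within $\epsilon/s$ of an endpoint of $X$. Whenever a returned point is this close to an endpoint, we return its value, which gives $Q$ at that endpoint within $\epsilon+B'\epsilon/s$.

In the remaining case at least $d+1$ of the values lie in $I$. For $c\in I$, the maximum of $cx+Q(x)$ over $\mathbb R$ is attained in $X$. Therefore $|c+Q'(x)|\le\sqrt{2B'\epsilon}$ at the returned point. If $\sqrt{2B'\epsilon}\le s/4$, these $d+1$ points have gaps at least $s/(2B')\ge\varkappa/d$, where $\varkappa=\alpha\sigma/(64B')$. Select $d+1$ returned points with such gaps and interpolate at 0. By Lemma 2.2, with $R=12/\varkappa$, we obtain $Q(0)$ within

$$e^{BR^2}2^{-d}+(6/\varkappa)^d\epsilon.$$

Since $\varkappa$ does not depend on $d$, polynomial values of $d$ and $\log(1/\epsilon)$ give the required accuracy in both cases.

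The procedure answers with probability at least $\alpha/8$. Split it into two procedures, according to the endpoint. One evaluates $\Phi$ near $\theta_0$. The other evaluates $\Phi$ near the centre obtained by subtracting $T$ from $\bar h$. Neither is ever wrong, and at each accuracy one of them answers with probability at least $\alpha/16$.

Run the algorithm of Theorem 5.1 with both, using the same parameters. It requests a single accuracy, and it never returns a wrong value when all the answers it receives are correct. So one of the two runs succeeds with probability at least $2/3$, and the other cannot mislead us. Theorem 4.1 finishes the proof. □

### 5.3 The dichotomy

We use the following hypothesis.

(H) *For some $\epsilon>0$ and all large $k$, Boolean circuits computing the permanent of $k\times k$ zero-one matrices have size at least $2^{k^\epsilon}$.*

Quasi-polynomial time means time $2^{(\log l)^{O(1)}}$, where $l$ is the sum of $N$, $b$ and the length of the rational input.

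**Theorem 5.4** *Assume (H). For every class of structures the following are equivalent.*

1. *The treewidth of its members is $(\log N)^{O(1)}$.*
2. *$\Phi$ can be evaluated within $2^{-b}$ in quasi-polynomial time on all instances with these structures for which $\|\theta\|_\infty\le L=N^{O(1)}$.*
3. *For some choice of a well scaled centre of polynomial length for each member, and some polynomially bounded $1/\sigma$ and $1/\alpha$, there is a quasi-polynomial-time $\alpha$-evaluator.*

PROOF. Theorem 3.1 shows that 1 implies 2. The function $\Phi$ is Lipschitz with a constant polynomial in $N$ and $L$. So 2 implies 3: round the perturbed data, and give up if they are too large.

Suppose that 3 holds and 1 fails. Theorem 5.2 gives, for each member, a randomized circuit that counts linear extensions for all $k\le\delta w^\delta$. Its size is $2^{O((\log N)^a)}$ for a constant $a$. Amplifying and fixing the random bits makes the circuit deterministic. By [7], we obtain circuits of the same order of size for permanents of order $\lfloor w^{\delta'}\rfloor$, for a constant $\delta'>0$ and large $w$.

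Since 1 fails, for every $C$ there are arbitrarily large members with $w\ge(\log N)^C$. Taking $C>a/(\delta'\epsilon)$ contradicts (H). □

## 6 Postlude

Under (H), treewidth decides which classes of well scaled problems of the form (1) can be evaluated to high accuracy in quasi-polynomial time. Planarity, bounded degree and network structure do not help when the treewidth is large. Nor does it help that the data are a small random perturbation of an easy instance.

The results on evaluation extend to parameters that are the sum of a finitely supported variable and an independent standard normal one. Fix the rational probabilities, and let the atoms replace the means among the coordinates of $\theta$. The expected value is then a convex combination of functions $\Phi$, so Lemma 2.1 holds. In (4) one averages each factor $e^{-t\lambda_i\bar r_i}$ over the atoms. The instances of Section 4 are those in which the atoms of each parameter coincide. Running times become polynomial in the number of atoms as well.

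Several of our methods have precedents. Integration over the regions in which a basis is optimal is classical in the distribution problem of stochastic programming [9]. Ando [2] gives algorithms, one of them based on Taylor approximation, for the distribution of the longest path in acyclic graphs of bounded treewidth. Buchheim [4] reduces from counting linear extensions of general partial orders. Grid minors were used to prove hardness on all graph classes of large treewidth by Chandrasekaran, Srebro and Harsha [5], for graphical models, and by Amarilli, Bourhis and Senellart [1], for probabilistic databases. In those settings unwanted randomness can be switched off. Lemmas 4.2 and 4.3 are needed because here it cannot.

Theorem 5.1 follows Lipton's method of extrapolation along a line [15]. That method was applied to truncated Taylor series in [3] and to a model with Gaussian data in [11]. The decoding step is a robust form of the Berlekamp–Welch algorithm [25]; a version based on linear programming is due to Quek [17]. It is Lemma 2.1 that makes these methods applicable to recourse matrices.

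Some questions remain open. Our bounds leave a gap between $w^\delta$ and $w$ in the exponent. Theorem 5.3 treats only one first-stage variable. Finally, for purely discrete distributions, worst-case hardness on planar networks follows from the reduction in [8] and Provan's theorem [16], but Lemma 2.1 fails. We do not know whether typical instances are hard in that case.
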